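# The Two-Thirds Exponent of Geodesic Metric Learning in Deterministic Reversible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—State-temporal compression with the reward-restricted geodesic metric uses a Euclidean representation of states. The representation keeps states within $K$ steps of each other close, and separates states at least $K+l$ steps apart by a margin. We determine the best relative margin that can be guaranteed in deterministic reversible environments with $N$ states and $3\le A\le N$ actions, in the worst case over the environment and $K$. Up to subpolynomial factors, it is $(AN^2)^{-1/3}$ for $l=1$ and $(l/N)^{2/3}$ for $l\ge2$ and large $N/l$. For three actions and $l=1$, earlier methods leave the margin between $N^{-1}$ and $N^{-1/2}$, and neither is the answer. We also construct three-action environments in which every such representation, even with zero margin, needs $(N/l)^{2/3-o(1)}$ dimensions. Both obstructions hold for every network architecture.

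**Index Terms**—Geodesic metric, state compression, contrastive loss, margin, sphericity, lower bound, reinforcement learning (RL)

## 1 Introduction

Large RL problems become easier when nearby states are merged and decisions are made over subgoals. Guo *et al.* [1] showed that merging states under their reward-restricted geodesic (RRG) metric approximately preserves optimal values over subgoal options. To make this practical, they train a network to answer one binary question: are two states within $K$ steps of each other? The answer is read from the Euclidean distance between two network outputs. They argue that this is a lighter task than learning a continuous similarity.

Two resources limit such a network, however it is trained. One is the margin between the two answers, which is the tolerance to errors in the output. The other is the output dimension. For an arbitrary similarity relation on $N$ objects, the margin can be of order $1/N$ and the dimension of order $N$ [8]. Reachability in an environment with few actions is far from arbitrary, since the whole relation is generated by $O(N)$ transitions. The known hard relations on $p$ objects fit into such an environment at a cost of about $p^2$ states, so they give only square-root bounds.

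In this paper, we find the correct exponent for the margin and pass the square root for the dimension. All theorems concern deterministic environments that satisfy the reversibility assumption of [1], with pairs labeled by their true distances. Our contributions are as follows:

- We construct, for every such environment and every $K$, a representation with relative margin $\Omega((AN^2\log N)^{-1/3})$. For a gap $l\ge2$, the dependence on $A$ disappears and $N$ is replaced by $N/l$.
- We prove matching impossibility results, up to subpolynomial factors. If a much larger margin is requested, there is a correctly labeled data distribution on which no network does appreciably better than placing all states at equal distances.
- We construct three-action environments that require dimension $(N/l)^{2/3-o(1)}$. The representation cannot even lie near a subspace of smaller dimension.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 constructs good representations. Sections 5 and 6 construct the hard environments. Section 7 discusses the remaining questions.

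## 2 Background and Related Work

### 2.1 Learned Reachability

The geodesic-metric network of [1] is trained with a version of the contrastive loss [2]. Related networks have been used for exploration [3] and for restricting subgoals [4]. Wang and Isola [5] studied the difficulty of learning asymmetric distances. Our obstructions arise even though the distance is symmetric and known exactly.

### 2.2 Euclidean Representations of Graphs

The sphericity of a graph is the least dimension in which adjacency is given by a distance threshold [6]. Frankl and Maehara [7] obtained representations by adding a multiple of the identity to the adjacency matrix. This always gives margin $\Omega(1/N)$.

Bilu and Linial [8] bounded margin and sphericity using semidefinite duality and the second eigenvalue. The basic hard example is $K_{p,p}$. Its margin is $O(1/p)$, and Reiterman, Rödl and Šiňajová showed that its sphericity is at least $p$ (see [8, Theorem 2]). Replacing its vertices by binary trees gives a three-action environment with $O(p^2)$ states. More recent dimension bounds treat ordinal constraints [9] and retrieval matrices [10], which need not come from a sparse transition graph.

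### 2.3 Distances in Sparse Graphs

For general distance labels in sparse graphs, the best unconditional lower bound remains $\Omega(\sqrt N)$ bits [11], [13]. Kosowski *et al.* [12] proved a nearly linear bound for hub labels and a conditional bound for general labels. Kopelowitz *et al.* [13] extended these results to approximate distances.

We borrow two devices from [12]: layered graphs whose degrees are reduced by binary trees, and shortest paths that are forced through a midpoint. The second builds on the geometric induced matchings of Alon *et al.* [14]. Table 1 compares the resulting bounds with the best ones that we can extract from earlier work.

**TABLE 1. Worst-case bounds for three actions and $l=1$**

| Quantity | Earlier methods | This paper |
|---|---|---|
| Margin that is always achievable | $\Omega(N^{-1})$ | $\Omega((N^2\log N)^{-1/3})$ |
| Margin in a hard environment | $O(N^{-1/2})$ | at most $N^{-2/3+o(1)}$ |
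| Dimension in a hard environment | $\Omega(N^{1/2})$ | at least $N^{2/3-o(1)}$ |

## 3 Representations of the Geodesic Metric

An *environment* is a finite deterministic Markov decision process in which all states communicate and every move can be undone in one step. With $A$ actions, its transition graph $G$ is connected and undirected, with maximum degree at most $A$. Every such graph arises in this way, because surplus actions may leave the state unchanged.

Let $S$ be the state set and $\operatorname{dist}$ the graph distance. For a discount $\gamma\in(0,1]$, the geodesic metric of [1] equals $\sum_{k<\operatorname{dist}(u,v)}\gamma^k$. A threshold on this metric is therefore a threshold on $\operatorname{dist}$. When rewards vanish, the same holds for the RRG metric.

**Definition 1.** *Let $K,l\ge1$ be integers. A pair $(u,v)$ is near if $\operatorname{dist}(u,v)\le K$, and far if $\operatorname{dist}(u,v)\ge K+l$. A $(K,l)$-representation is a map $\Psi$ from $S$ to a Euclidean space, with numbers $\chi>0$ and $m\ge0$, such that*

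$$
\|\Psi(u)-\Psi(v)\|\le\chi\ \text{ for near pairs},\qquad
\|\Psi(u)-\Psi(v)\|\ge\chi+m\ \text{ for far pairs}.
$$

*Its relative margin is $m/\chi$.*

The loss in [1, Eq. (24)] charges $(\|\Psi(u)-\Psi(v)\|-\chi)_+^2$ to a positive pair and $(\chi+m-\|\Psi(u)-\Psi(v)\|)_+^2$ to a negative pair. Definition 1 says that this loss vanishes when near pairs are labeled positive and far pairs negative.

**Definition 2.** *Let $\mu(G,K,l)$ be the supremum of the relative margins of $(K,l)$-representations of $G$, in any dimension. Let $\mu^*(N,A,l)$ be its infimum over all $K$ and all environments with at most $N$ states and at most $A$ actions.*

Below, $c$ and $C$ denote positive absolute constants, and $[k]=\{1,\dots,k\}$. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. For the uniform distribution on $x_1,\dots,x_k$, it equals

$$
\tfrac12\left(1-\tfrac1k\right)\mathbb E_{i\ne j}\|x_i-x_j\|^2. \tag{1}
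$$

## 4 Achievable Margins

Two near states lie in a common ball around the middle of a shortest path. Assigning one coordinate to each ball works well for states that lie in few balls. The other states can be covered by a few balls, by the usual hitting-set argument, and we treat them with unequal weights.

**Lemma 1.** *Consider at most $H$ subsets of a set of at most $n$ points, where $H\ge1$ and $n\ge2$. Let $\lambda=(nH\ln 2n)^{1/3}$. The points can be mapped to a Euclidean space so that two distinct points have squared distance at most $8\lambda-2$ if they share a subset, and exactly $8\lambda$ otherwise. The relative margin is at least $1/(8\lambda)$.*

**Proof.** Call a point *heavy* if it lies in more than $\lambda$ subsets, and *light* otherwise. If a heavy point exists, then $\lambda<H$. In that case, choose
$$t=\lceil (H/\lambda)\ln 2n\rceil\le 2\lambda^2/n$$
subsets independently and uniformly. They miss some heavy point with probability at most $ne^{-t\lambda/H}\le1/2$. Hence the heavy points can be partitioned into at most $2\lambda^2/n$ groups $C_i$, each contained in one of the subsets.

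We define nonnegative vectors indexed by the points.

- For each subset, take the indicator vector of its light points.
- For each group $C_i$ and each point $v$, let $Z_{iv}$ consist of the points of $C_i\setminus\{v\}$ that share a subset with $v$. Take $\kappa\mathbf 1_{Z_{iv}}+\kappa^{-1}\mathbf 1_{\{v\}}$, where $\kappa^2=\lambda/n$.

Let $M=\sum ff^\top$, summed over all these vectors $f$. Any two points in the support of one vector share a subset. Thus $M_{uv}=0$ if distinct points $u,v$ share none.

If $u$ and $v$ do share a subset, then $M_{uv}\ge1$. When both are light, this follows from a vector of the first kind. When $u\in C_i$, it follows from the vector indexed by $(i,v)$.

The diagonal satisfies
$$M_{uu}\le\lambda+n\kappa^2+(2\lambda^2/n)\kappa^{-2}=4\lambda.$$
Raise every diagonal entry to $4\lambda$. The matrix remains positive semidefinite, so it is a Gram matrix, and the squared distances are $8\lambda-2M_{uv}$. Finally, $(1-1/(4\lambda))^{-1/2}\ge1+1/(8\lambda)$. □

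**Theorem 1.** *For $N\ge2$,*
$$\mu^*(N,A,1)\ge c\,(AN^2\log N)^{-1/3}.$$
*If $l\ge2$ and $n=N/l\ge2$, then for every $A$,*
$$\mu^*(N,A,l)\ge c\,(n^2\log n)^{-1/3}.$$

**Proof.** We may assume that a far pair exists, since otherwise the margin is unbounded.

Let $l=1$. For even $K$, take the balls of radius $K/2$. For odd $K$, take for each edge the states within distance $(K-1)/2$ of one of its ends. In both cases there are at most $AN$ subsets, and two distinct states share one exactly when they are near. Apply Lemma 1.

Let $l\ge2$ and $\rho=\lfloor(l-2)/6\rfloor$. Choose a maximal set $Y$ of states at pairwise distances greater than $\rho$. The balls of radius $\lfloor\rho/2\rfloor$ around these states are disjoint. Each contains at least $\lfloor\rho/2\rfloor+1\ge l/24$ states, so $|Y|\le24n$.

Map each state $u$ to a point $\pi(u)\in Y$ within distance $\rho$. For each $y\in Y$, take the subset of $Y$ within distance $\lceil K/2\rceil+2\rho$ of $y$.

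If $(u,v)$ is near, some state $z$ is within $\lceil K/2\rceil$ of both. Then $\pi(u)$ and $\pi(v)$ lie in the subset of $\pi(z)$. Conversely, if $\pi(u)$ and $\pi(v)$ coincide or share a subset, then
$$\operatorname{dist}(u,v)\le K+1+6\rho<K+l.$$
Apply Lemma 1 to $Y$ and compose with $\pi$. □

## 5 Environments With Small Margin

### 5.1 From Circuits to Environments

We describe both hard environments by weighted graphs, and then reduce the degrees as in [12].

**Definition 3.** *A circuit is a graph with layers $V_0,\dots,V_J$, whose edges join consecutive layers. The edges between $V_{k-1}$ and $V_k$ have a common integer weight $w_k\ge1$, and $w=\sum_kw_k$. Vertices of $V_0$ are inputs, and vertices of $V_J$ are outputs. An input feeds an output if a path with $J$ edges joins them.*

*In addition, some pairs of outputs are designated as bridges. Two distinct inputs are linked if they feed the two ends of a bridge. They are separated if they are not linked and their weighted distance in the circuit, without bridges, exceeds $2w$.*

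**Lemma 2.** *Suppose that a circuit has at most $\sigma$ vertices and edges, and degrees at most $2^\delta$ for an integer $\delta\ge1$. Suppose that each output meets at most $A-1$ bridges, where $A\ge3$. Let*
$$\tau=J(2\delta+1)+1,\qquad 1\le l\le\tau,\qquad K=(8w+2)\tau+l.$$
*There is an environment with $A$ actions, containing the inputs as states, in which linked pairs are near and separated pairs are far. If $l=1$ or $A=3$, it has $O(\sigma w\tau)$ states.*

**Proof.** Replace each vertex $v$ by an edge $v^-v^+$. Root a binary tree at $v^-$, with one leaf for each edge arriving from the previous layer. Root another at $v^+$, with one leaf for each edge to the next layer. Put all leaves at depth $\delta$, and omit unused branches.

Replace each edge of weight $w_k$ by a path of length $4\tau w_k$ between its two leaves. Identify an input $v$ with $v^-$ and an output $v$ with $v^+$. Every path from an input to an output now has length at least $h=(4w+1)\tau$. This length is attained when the input feeds the output.

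Replace each bridge by a path of length $l$. All degrees are at most $A$, and linked inputs are within distance $2h+l=K$.

Consider a simple path between separated inputs. If it uses at least two bridges, its length is at least $2h+2l=K+l$. If it uses at most one, the circuit edges that it traverses have total weight at least $2w+1$, by Definition 3. Its length is then at least
$$4\tau(2w+1)=2h+2\tau\ge K+l.$$

Finally, discard components without inputs. Choose one input in each remaining component, and chain these inputs by paths of length $K+l$. Inputs had degree one, so the degree bound is preserved, as are the distance bounds. The trees and the paths other than bridges contribute $O(\sigma w\tau)$ states. The bridges add none if $l=1$, and at most $\sigma\tau$ if $A=3$. □

### 5.2 A Parity Circuit

Fix positive integers $d$, $t$ and $B$, where $t$ divides $d$. Put
$$L=2^d,\qquad P=[L]^d,\qquad q=|P|=2^{d^2},\qquad r=d(d+1),\qquad p=Bq.$$
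Since $|P+P|=(2L-1)^d<2^r$, we can fix an injection $z\mapsto\bar z$ from $P+P$ to $\mathbb F_2^r\setminus\{0\}$.

*Midpoints.* Squared distances in $P$ take at most $dL^2$ values. Some value $R$ is therefore taken by at least $q^2/(dL^2)$ ordered pairs. View these pairs as a bipartite graph on two copies of $P$. Repeatedly delete vertices of degree below $q/(2dL^2)$. This leaves a nonempty graph, with edge set $E$ and minimum degree

$$\Delta\ge q/(2dL^2). \tag{2}$$

For $(x,y)\in E$, the parallelogram identity gives
$$\|2x-z\|^2+\|2y-z\|^2=2R+2\|x+y-z\|^2.$$
Consequently,

$$\|2x-z\|^2=\|2y-z\|^2=R\quad\Longleftrightarrow\quad z=x+y. \tag{3}$$

*One module.* All weights are one. Split the $r$ coordinates into $t$ equal blocks, and write $\alpha_{[k]}$ for block $k$ of $\alpha$.

1. Layers $0,\dots,t$ consist of triples $(x,\alpha,e)\in P\times\mathbb F_2^r\times\mathbb F_2$, with $e=0$ in layer $0$. Join $(x,\alpha,e)$ in layer $k-1$ to $(x,\alpha',e+\langle\alpha_{[k]},\alpha'_{[k]}\rangle)$ in layer $k$ whenever $\alpha'$ agrees with $\alpha$ outside block $k$.
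2. Layer $t+1$ is $(P+P)\times\mathbb F_2$. Join $(x,\bar z,e)$ in layer $t$ to $(z,e)$ whenever $\|2x-z\|^2=R$.
3. Layer $t+2$ consists of the outputs $(z,e,i)$ with $i\in[q]$. Join each to $(z,e)$.

The first $t$ steps accumulate an inner product block by block. Thus the input $(x,\alpha,0)$ feeds $(z,e,i)$ exactly when $\|2x-z\|^2=R$ and $e=\langle\alpha,\bar z\rangle$.

*Bridges.* Take $p$ left copies and $p$ right copies of the module. Denote their inputs by $u(j,x,\alpha)$ and $v(j',y,\beta)$, respectively. Fix a $B$-to-one map $\iota:[p]\to[q]$.

For all $j,j',z,e$, place a bridge between the output $(z,e,\iota(j'))$ of left copy $j$ and the output $(z,e,\iota(j))$ of right copy $j'$. Each output meets $B$ bridges. The parameters of Lemma 2 are

$$\sigma=O\big(Btq^22^{r+r/t}\big),\qquad J=w=t+2,\qquad \delta=O(d^2). \tag{4}$$

Different copies are disconnected in the circuit, and every bridge joins opposite sides. Together with (3), this gives two properties.

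- **(a)** For $(x,y)\in E$, the inputs $u(j,x,\alpha)$ and $v(j',y,\beta)$ are linked if $\langle\alpha+\beta,\overline{x+y}\rangle=0$. Otherwise they are separated.
- **(b)** Corresponding inputs in two different copies on the same side are separated.

Each side of a bridge serves many inputs, which keeps the circuit small. The next lemma shows that the effects of the degree $\Delta$ and the number of copies $p$ multiply.

**Lemma 3.** *There are distributions $\nu_+$ on linked pairs and $\nu_-$ on separated pairs such that every Euclidean map $\Psi$ satisfies*

$$\mathbb E_{\nu_+}\|\Psi(u)-\Psi(v)\|^2\ge(1-\eta)\,\mathbb E_{\nu_-}\|\Psi(u)-\Psi(v)\|^2, \tag{5}$$

*where $\eta=2/((\Delta+1)p)\le\min\{1/2,\ 4dL^2/(Bq^2)\}$.*

**Proof.** Choose $(x,y)\in E$ and $j,j',\alpha,\beta$ independently and uniformly. Put $\xi=\overline{x+y}$ and $s=(-1)^{\langle\alpha+\beta,\xi\rangle}$. Since $\xi\ne0$, the sign $s$ is uniform even after conditioning on the edge and on either input.

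Let $U_+$ and $U_-$ be the means of $\|\Psi(u(j,x,\alpha))-\Psi(v(j',y,\beta))\|^2$, given $s=1$ and $s=-1$, respectively. Let $U_0$ be the mean squared distance for pairs of type (b). To sample such a pair, choose a uniform edge of $E$, a uniform end of that edge, a uniform vector of $\mathbb F_2^r$, and two distinct uniform copies on that side.

Let $a_x$ be the variance of $\Psi(u(j,x,\alpha))$ over $(j,\alpha)$, and define
$$F_x(\zeta)=\mathbb E_{j,\alpha}\big[(-1)^{\langle\alpha,\zeta\rangle}\Psi(u(j,x,\alpha))\big].$$
Define $a'_y$ and $F'_y$ in the same way on the right. Set
$$W=\mathbb E_{(x,y)\in E}\big[\|F_x(\xi)\|^2+\|F'_y(\xi)\|^2\big].$$

Multiply the squared distance by $s$ and expand. The two squared norms have zero contribution, so

$$\tfrac12(U_--U_+)=2\,\mathbb E\langle F_x(\xi),F'_y(\xi)\rangle\le W. \tag{6}$$

Given the edge, the two inputs are independent. Therefore

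$$\tfrac12(U_++U_-)\ge\mathbb E[a_x+a'_y]. \tag{7}$$

The law of total variance and Parseval's identity give
$$a_x=\mathbb E_\alpha\operatorname{Var}_j\Psi(u(j,x,\alpha))+\sum_{\zeta\ne0}\|F_x(\zeta)\|^2.$$
The vertex $x$ has at least $\Delta$ neighbors $y$, and their frequencies $\overline{x+y}$ are distinct and nonzero. The last sum is thus at least $\Delta\,\mathbb E[\|F_x(\xi)\|^2\mid x]$. The same holds on the right. By (1),

$$\mathbb E[a_x+a'_y]\ge(1-1/p)U_0+\Delta W. \tag{8}$$

Combining (6)–(8) yields
$$(\Delta+1)U_+\ge(\Delta-1)U_-+2(1-1/p)U_0.$$
The coefficients on the right are nonnegative and sum to $(\Delta+1)(1-\eta)$. Let $\nu_+$ be the distribution defining $U_+$. Let $\nu_-$ be the mixture of the other two distributions, with weights proportional to these coefficients. The bounds on $\eta$ follow from (2), $\Delta\ge1$ and $p\ge2$. □

### 5.3 The Optimal Margin

**Theorem 2.** *Let $N\ge C$ and $3\le A\le N$. For $l=1$, there is an environment with at most $N$ states and at most $A$ actions, and a threshold $K=O(\log^2N)$, for which (5) holds for every $\Psi$. Here $\nu_+$ is supported on near pairs, $\nu_-$ is supported on far pairs, $\eta\le1/2$, and*
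$$\eta\le(AN^2)^{-1/3}\,2^{C\sqrt{\log N}}.$$
*For $l\ge2$ and $n=N/l\ge C$, the same holds with three actions, $K=O(l\log^2n)$, and $\eta\le n^{-2/3}2^{C\sqrt{\log n}}$.*

**Proof.** Take $t=d$ and apply Lemma 2 with $l=1$. By (4), the environment has at most $B\,2^{3d^2+C_1d}$ states for an absolute constant $C_1$, and $K=O(d^4)$.

Set $B=\min\{A-1,\lfloor N/2^{3+C_1}\rfloor\}$, so that $B=\Omega(A)$. Choose the largest $d\ge1$ with $B\,2^{3d^2+C_1d}\le N$. Then $d=O(\sqrt{\log N})$, and maximality gives $Bq^3\ge N2^{-O(d)}$. Lemma 3 now gives
$$\eta\le\frac{2^{O(d)}}{Bq^2}=\frac{2^{O(d)}}{\big(B\,(Bq^3)^2\big)^{1/3}}\le\frac{2^{O(d)}}{(AN^2)^{1/3}}.$$

For $l\ge2$, start with the three-action example on at most $N/(2l)$ states. Replace every edge by a path of length $l$. The result has at most $N$ states, and all distances between original states are multiplied by $l$. □

**Corollary 1.** *In the ranges of Theorem 2,*
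$$\mu^*(N,A,1)=(AN^2)^{-1/3}\,2^{\pm O(\sqrt{\log N})},$$
$$\mu^*(N,A,l)=(l/N)^{2/3}\,2^{\pm O(\sqrt{\log(N/l)})}\qquad(l\ge2).$$

**Proof.** For a representation, (5) gives $(1+m/\chi)^2\le1/(1-\eta)\le1+2\eta$. Hence $m/\chi\le\eta$. The opposite inequalities are Theorem 1. □

The obstruction also applies to the average loss. Give $\nu_+$ and $\nu_-$ probability $1/2$ each. A regular simplex with side $\chi+m/2$ carries no information about the environment and has loss $m^2/4$. When $\eta\ll m/(\chi+m)$, this is asymptotically optimal.

**Corollary 2.** *On this data distribution, every map $\Psi$ has contrastive loss at least $\frac14\big(m-\eta(\chi+m)\big)_+^2$.*

**Proof.** Let $\mathcal L_+$ and $\mathcal L_-$ be the mean losses under $\nu_+$ and $\nu_-$. By the triangle inequality in $L^2$, the root mean square distance is at most $\chi+\sqrt{\mathcal L_+}$ under $\nu_+$. It is at least $\chi+m-\sqrt{\mathcal L_-}$ under $\nu_-$.

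Since $\sqrt{1-\eta}\ge1-\eta$, inequality (5) implies
$$\sqrt{\mathcal L_+}+\sqrt{\mathcal L_-}\ge m-\eta(\chi+m).$$
Finally, $(\mathcal L_++\mathcal L_-)/2\ge(\sqrt{\mathcal L_+}+\sqrt{\mathcal L_-})^2/4$. □

## 6 Environments With Large Dimension

A small margin alone does not force a large dimension. We use a second circuit, which forces many pairwise far states to have almost the least variance that (1) allows.

### 6.1 A Packing Bound

The following lemma adapts the polynomial method for spherical codes [15].

**Lemma 4.** *Let $0<\epsilon\le1/16$. Suppose that $n\ge\epsilon^{-3}$ points have pairwise distances at least $1$ and variance at most $1/2+\epsilon$. If all lie within distance $1/2$ of an affine subspace of dimension $D$, then $D+1\ge2^{-14}\epsilon^{-2}$.*

**Proof.** Translate the points $y_i$ to have mean zero, and let $a$ be their variance. For each $i$,
$$\|y_i\|^2+a=\mathbb E_j\|y_i-y_j\|^2\ge1-1/n.$$
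Thus $\|y_i\|^2\ge1/2-2\epsilon$, and the excess over this value has mean at most $3\epsilon$. By Markov's inequality, at least half of the points satisfy $\|y_i\|^2\le\rho^2:=1/2+4\epsilon$. Keep these points, and let $n'$ be their number.

Define unit vectors $x_i=\rho^{-1}\big(y_i,\sqrt{\rho^2-\|y_i\|^2}\big)$, and put $g_{ij}=\langle x_i,x_j\rangle$. For $i\ne j$,
$$g_{ij}\le1-\frac1{2\rho^2}\le\theta:=8\epsilon.$$
The polynomial
$$f(g)=(g-\theta)(g+2\theta)^2=g^3+3\theta g^2-4\theta^3$$
is nonpositive for $g\le\theta$, and $f(1)\le4$. For independent uniform $i,j$, it follows that $\mathbb Ef(g_{ij})\le4/n'\le4\theta^3$.

Moreover, $\mathbb Eg_{ij}^3=\|\mathbb Ex_i^{\otimes3}\|^2\ge0$. Hence the matrix $\Sigma=\mathbb Ex_ix_i^\top$ satisfies
$$\|\Sigma\|_F^2=\mathbb Eg_{ij}^2\le3\theta^2.$$

Let $\Pi$ project onto the linear span of the translated affine subspace. Its rank is at most $D+1$, and
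$$\|\Pi y_i\|^2\ge1/2-2\epsilon-1/4\ge1/8.$$
Extend $\Pi$ by zero on the new coordinate. Since $\rho\le1$, the Cauchy–Schwarz inequality gives
$$1/8\le\operatorname{tr}(\Pi\Sigma)\le\sqrt{3(D+1)}\,\theta.$$
This proves the claim. □

### 6.2 A Mixing Circuit

Fix integers $1\le t\le d$. Put $b=4^d$, $Z=\mathbb F_2^{dt}$ and $q=|Z|$, so that $b^t=q^2$. The circuit is a lift of a butterfly graph by the group $Z$. We analyze it one character at a time, as is standard for abelian lifts [16].

There is an absolute constant $C_0\ge1$ such that a uniformly random $b\times b$ sign matrix has operator norm at most $C_0\sqrt b$ with probability at least $1-2e^{-b}$ [17, Theorem 4.4.5]. Since $2qe^{-b}<1$, a union bound gives a map $\varphi:[b]^2\to Z$ for which

$$\Phi_\xi:=\big((-1)^{\langle\xi,\varphi(i,i')\rangle}\big)_{i,i'}\quad\text{satisfies}\quad\|\Phi_\xi\|\le C_0\sqrt b\quad\text{for all }\xi\ne0. \tag{9}$$

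Each of the layers $0,\dots,t$ is a copy of $[b]^t\times Z$. Join $(x,z)$ in layer $k-1$ to $(x',z+\varphi(x_k,x'_k))$ in layer $k$ whenever $x'$ agrees with $x$ outside coordinate $k$. Give these edges weight $w_k=2^{t-k}$, so that $w=2^t-1$. Call this set of inputs $X$.

For each output, add a disjoint path through all the layers, and bridge its last vertex to that output. Call the set of new inputs $Y$, and index it by $[b]^t\times Z$. Each output meets one bridge, and

$$\sigma=O(tbq^3),\qquad J=t,\qquad w<2^t,\qquad\delta=O(d). \tag{10}$$

**Lemma 5.** *The circuit has the following properties.*

1. *The input $(x,z)\in X$ is linked to $\big(y,z+\sum_k\varphi(x_k,y_k)\big)\in Y$ for every $y$.*
2. *Distinct inputs in $Y$ are separated.*
3. *Inputs $(x,z),(x,z')\in X$ with $z\ne z'$ are separated.*

**Proof.** The first property follows by replacing the coordinates of $x$ with those of $y$ in order. Only an input in $X$ and an input in $Y$ can be linked. Distinct inputs in $Y$ lie in different components of the circuit, which proves the second property.

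For the third, take a path from $(x,z)$ to $(x,z')$ and forget the $Z$-coordinate. This gives a closed walk, which crosses between any two consecutive layers an even number of times.

Suppose that each of these numbers is at most two. Then the walk ascends to some layer and descends again. The ascending path from $x$ to a given vertex is unique, so the descent retraces the ascent. The increments in $Z$ cancel, and $z=z'$.

Thus, if $z\ne z'$, the walk crosses between layers $k-1$ and $k$ at least four times for some $k$. It makes each earlier crossing at least twice. Its weight is at least
$$2\sum_{j\le k}2^{t-j}+2\cdot2^{t-k}=2^{t+1}>2w.\qquad\square$$

**Theorem 3.** *Let $l\ge1$ and $n=N/l\ge C$. There is a three-action environment with at most $N$ states, and a threshold $K$, with the following property. Let $\Psi$ be any $(K,l)$-representation, possibly with $m=0$. If all points $\Psi(s)$ lie within $\chi/2$ of an affine subspace of dimension $D$, then*
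$$D\ge n^{2/3}\,2^{-C\sqrt{\log n}}.$$
*In particular, the output dimension of $\Psi$ satisfies this bound.*

**Proof.** Apply Lemma 2 to the mixing circuit, and scale so that $\chi=1$. Let $a_X$ and $a_Y$ be the variances of $\Psi$ on $X$ and $Y$. Conditioning on $x$, and using Lemma 5(3) and (1), gives $a_X\ge\frac12(1-1/q)$.

Choose $x,y,z$ uniformly in Lemma 5(1). This gives a random near pair $(u,v)$ with uniform marginals on $X$ and $Y$. Its averaging operator is
$$(Tf)(x,z)=\mathbb E_y\,f\Big(y,\ z+\sum_k\varphi(x_k,y_k)\Big).$$
For each $\xi\in Z$, the functions $g(y)(-1)^{\langle\xi,z\rangle}$ form an invariant subspace, on which $T$ acts as $(\Phi_\xi/b)^{\otimes t}$. These subspaces are orthogonal and span all functions. For $\xi=0$, the operator replaces $g$ by its mean. By (9), the norm of $T$ on functions of mean zero is therefore at most
$$\lambda:=C_0^t/q.$$
Take $d$ large enough that $\lambda\le1/48$.

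Center $\Psi$ separately on $X$ and $Y$, and apply the norm bound to each coordinate. We obtain
$$1\ge\mathbb E\|\Psi(u)-\Psi(v)\|^2\ge a_X+a_Y-2\lambda\sqrt{a_Xa_Y}\ge(1-\lambda)(a_X+a_Y).$$
Since $1/q\le\lambda$, it follows that $a_Y\le1/2+3\lambda$.

The $q^3$ points of $\Psi(Y)$ have pairwise distances at least $1$, and $q^3\ge(3\lambda)^{-3}$. Lemma 4 with $\epsilon=3\lambda$ yields

$$D+1\ge c\,q^2/C_0^{2t}. \tag{11}$$

For $l=1$, take $t=d$. By (10), there are at most $2^{3d^2+C_2d}$ states for an absolute constant $C_2$, while (11) gives $D\ge2^{2d^2-O(d)}$. Choose the largest $d$ with $2^{3d^2+C_2d}\le N$. For larger $l$, subdivide the edges as in Theorem 2. □

In graph-theoretic terms, a power of an $N$-vertex graph of maximum degree three can have sphericity at least $N^{2/3-o(1)}$. Both of our obstructions also persist, with a small loss in the exponent, when the gap is a fixed fraction of the threshold.

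**Corollary 3.** *For every $\varepsilon>0$, there is $\kappa>0$ such that each of the following holds for infinitely many $N$, in some three-action environment with at most $N$ states and for some $K,l$ with $l\ge\kappa K$:*

1. *Every $(K,l)$-representation has relative margin at most $N^{-2/3+\varepsilon}$.*
2. *Every $(K,l)$-representation has dimension at least $N^{2/3-\varepsilon}$.*

**Proof.** Fix $t$, and let $d$ grow through multiples of $t$. Use $l=\tau$ in Lemma 2. Then $l/K=1/(8w+3)$ depends only on $t$.

For the parity circuit with $B=1$, (4) gives at most $q^{3+1/t+o(1)}$ states, and Lemma 3 gives $\eta\le q^{-2+o(1)}$. For the mixing circuit, (10) gives at most $q^{3+2/t+o(1)}$ states, and (11) gives $D=\Omega_t(q^2)$. Choose $t$ sufficiently large in terms of $\varepsilon$. □

## 7 Conclusions and Discussions

We have determined, up to subpolynomial factors, the worst-case margin of the geodesic learning objective of [1] in deterministic reversible environments. We have also shown that its output dimension can exceed the square root of the number of states by a polynomial factor. These are worst-case statements about the learning objective. They leave the value bounds of [1] for exact metrics untouched, and a network with positive loss may still give a useful clustering. Three questions deserve comment.

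*First, is the dimension bound tight?* For three actions and $l=1$, Theorem 3 gives $N^{2/3-o(1)}$, while $N$ dimensions always suffice. We do not close this gap. The margin of Theorem 1 is too small for a standard random projection to reduce the dimension.

*Second, can reversibility be dropped?* Guo *et al.* [1] suggest adding the geodesic distances in the two directions. Theorem 1 does not extend to that metric.

To see this, take sets $X$ and $Y$ of $p=2^k$ states. Route all of $X$ through a directed binary in-tree and then an out-tree to all of $Y$, in $h$ steps. Do the same from $Y$ to $X$. This uses $O(p)$ states and two actions. Pairs across the two sets are $h$ steps apart in each direction, whereas pairs within a set are $2h$ steps apart. By (1), a representation that separates these cases satisfies $\chi^2\ge(1-1/p)(\chi+m)^2$. Its relative margin is therefore $O(1/N)$.

*Third, can another comparison rule do better?* Our impossibility proofs use the Euclidean distance between outputs of a single encoder. They do not apply to a general classifier on pairs, such as that of [3]. A bound polynomially larger than $\sqrt N$ bits for arbitrary comparison rules would improve the lower bound for distance labels in sparse graphs, which remains open [12], [13].
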